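# Sparse Regression Ensembles from Noisy Data in About √N Calls to the Base Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a base learner must be called to solve the linear program (LP) for sparse regression ensembles. For $N$ training patterns, cutting-plane methods reach accuracy $\delta$ with $O(N\log(N/\delta))$ calls, and linearly many calls are necessary in the worst case. We show that noise in the targets removes this obstacle. If the targets contain Gaussian noise at a fixed signal-to-noise ratio, a barrier algorithm solves the LP with an expected number of calls equal, up to powers of $\log(N/\delta)$, to at most $\sqrt N$ plus the Gaussian width of the hypothesis space. This is about $\sqrt N$ for polynomially large dictionaries, for classes of fixed VC dimension, and for radial basis functions with free centers. The regression function may be any bounded function, and no conditioning or nondegeneracy of the LP is assumed. The result extends to every non-affine convex Lipschitz loss. A lower bound shows that the exponent $1/2$ is optimal.

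**Keywords:** Ensemble Learning, Boosting, Regression, Column Generation, Semi-Infinite Programming, Oracle Complexity

## 1. Introduction

A regression ensemble is a function

$$f_{\alpha}(\mathbf x)=b+\sum_t\alpha_th_t(\mathbf x)$$

whose hypotheses $h_t$ come from a class $\mathcal H$. The class is usually too large to be listed. It is accessed through a base learner, which receives weights $p_1,\dots,p_N$ on the training patterns and returns a hypothesis maximizing $\sum_np_nh(\mathbf x_n)$. Each call is a learning problem of its own, so the number of calls is the natural measure of cost.

Rätsch, Demiriz and Bennett (2002) posed ensemble regression as a semi-infinite LP with an $\ell_1$-penalty and the $\varepsilon$-insensitive loss. They showed that an optimal ensemble of at most $N$ hypotheses exists, and they gave a column generation algorithm and a barrier algorithm. Their convergence results have no rates. They observed, however, that few iterations were enough in practice, and they asked how such programs are best solved.

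The general bounds obtained since then are either polynomial in the inverse accuracy or at least linear in $N$. For arbitrary targets this is unavoidable. Regression targets are noisy, and we prove that this changes the answer. Let $w(\mathcal H)=\mathbb E\max_{h}\sum_ng_nh(\mathbf x_n)$, with $g$ standard Gaussian. At a fixed signal-to-noise ratio, the LP can be solved to additive accuracy $\delta$ with

$$O\big((w(\mathcal H)+\sqrt N)\log^9(2N/\delta)\big)$$

calls in expectation (Theorem 11). The accuracy refers to the optimum of the LP for the observed targets, and may lie arbitrarily far below the statistical error.

The algorithm cuts through centroids of a Gibbs measure on the dual variables. Its analysis rests on two new facts. The first is a lower bound on the partition function that holds simultaneously for all restricted master problems, including those chosen by looking at the data. The second concerns halving the barrier parameter. This changes all $N$ loss terms, but after a linear drift is removed, the effect on the optimum is that of about $w(\mathcal H)+\sqrt N$ terms.

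Section 2 reviews earlier work. Section 3 states the problem and studies its sensitivity. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 treats specific hypothesis spaces and lower bounds. Table I collects the notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $n,N$ | index and number of patterns |
| $a=(f,c)$ | an ensemble, given by its outputs $f\in\mathbb R^N$ and its penalty $c$ |
| $\mathcal A,\ S$ | all columns; a subset of them |
| $\ell,\ l$ | the loss; a family $(l_1,\dots,l_N)$ of modified losses |
| $O_l,\ V(l),\ \mathcal E_l$ | objective, optimal value, and their difference |
| $w,\ k$ | Gaussian width of the columns; $k=w+\sqrt N$ |
| $\tau,\ r,\ \beta$ | barrier parameter, number of copies, and $\beta=\tau/r$ |
| $\varphi$ | standard Gaussian density |

## 2. Previous Approaches

### 2.1. Gradient Methods

The method of Frank and Wolfe (1956) makes one call per step. For a nonsmooth loss it is combined with smoothing (Lan, 2013), which here gives $O(N^2/\delta^2)$ calls. Entropy-regularized LP boosting also has a bound polynomial in the inverse accuracy (Warmuth et al., 2008). For the squared loss, greedy methods are faster when the dictionary has small entropy (Li & Siegel, 2024), but the rates for typical dictionaries remain polynomial.

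### 2.2. Cutting-Plane Methods

Applied to the dual, cutting-plane methods need $O(N\log(N/\delta))$ calls (Vaidya, 1996; Bertsimas & Vempala, 2004; Lee et al., 2015). We use the classical centroid cut, with annealing in the spirit of Kalai and Vempala (2006). Our smoothed loss is a log-Laplace transform, as in the entropic barrier of Bubeck and Eldan (2015).

### 2.3. Sparseness and Noise

The closest result in aim is that of Garber (2020), whose linear rate is governed by the dimension of the optimal face. It needs a smooth objective, a polytope, and a strict complementarity gap, which enters the bound polynomially. Agarwal et al. (2012) obtain linear convergence of projected gradient methods down to the statistical precision. Pilanci and Wainwright (2016) solve constrained least squares through sketches whose size is a squared Gaussian width. Portnoy and Koenker (1997) use noise to accelerate $\ell_1$-regression with few explicit features.

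The link between sparseness and Stein's identity is well known for least squares (Meyer & Woodroofe, 2000; Poon & Peyré, 2019). It describes the solution, but does not bound the work of finding it.

## 3. Linear Programs with Noisy Targets

### 3.1. The Regression Problem

Assume that the hypotheses, evaluated on the training inputs, form a compact subset of $[-1,1]^N$. We consider

$$\min_{\alpha\ge0,\ \|\alpha\|_1\le B,\ |b|\le B}\ \lambda\|\alpha\|_1+\sum_{n=1}^N\ell\big(y_n-f_\alpha(\mathbf x_n)\big).\tag{1}$$

For $\ell(z)=\max(0,|z|-\varepsilon)$ this is the LP-Regression problem (6) of Rätsch et al. (2002), with a priori bounds on $\alpha$ and $b$.

It is convenient to work with a compact set $\mathcal A\subset\mathbb R^N\times\mathbb R$ of *columns*. An ensemble is a point $a=(f,c)$ of $\mathcal K=\operatorname{conv}\mathcal A$. For a family $l$ of losses and a nonempty compact $S\subseteq\mathcal A$, put

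$$O_l(a)=c+\sum_nl_n(y_n-f_n),\qquad V_S(l)=\min_{\operatorname{conv}S}O_l,\qquad F_S(p)=\max_{(f,c)\in S}\langle f,p\rangle-c .$$

We write $V=V_{\mathcal A}$ and $\mathcal E_l=O_l-V(l)$. Note that $V_S$ is concave in $l$. The conjugate $F_S^*(f)$ is the least $c$ with $(f,c)\in\operatorname{conv}S$.

A *call* at $p\in\mathbb R^N$ returns any column attaining $F_{\mathcal A}(p)$. Problem (1) has the columns $(\pm B\mathbf 1,0)$ and $(Bh\pm B\mathbf 1,\lambda B)$, and a call requires one run of the base learner.

### 3.2. The Noise Model

We measure targets and objective in units of the noise level, which is taken to be known. For some $R\ge1$ we assume:

- **(A1)** $y=\mu+g$, where $g$ is standard Gaussian and $|\mu_n|\le R$.
- **(A2)** $\mathcal A$ does not depend on $g$, and $|f_n|\le R$ for all columns.
- **(A3)** $\ell$ is convex and 1-Lipschitz, and $\ell(R)+\ell(-R)-2\ell(0)\ge1/R$.

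The vector $\mu$ need not be close to an ensemble. It may also contain further bounded noise independent of $g$.

Let $w=\mathbb E\max_{(f,c)\in\mathcal A}\langle g,f\rangle$ and $k=w+\sqrt N$. The sign $\lesssim$ hides constants that depend only on $R$.

Let $\bar a=(\bar f,\bar c)$ minimize $\mathbb EO_\ell$ over $\mathcal K$, and put $\mathcal R(a)=\mathbb EO_\ell(a)-\mathbb EO_\ell(\bar a)$. By (A3), the measure $\ell''$ has mass at least $R^{-2}$ on $[-R,R]$. Hence $\varphi(3R)/R^2\le(\ell*\varphi)''\le1$ on $[-2R,2R]$, and

$$\|f-\bar f\|^2\lesssim\mathcal R(a)\qquad(a\in\mathcal K).\tag{2}$$

We use one standard bound for empirical processes. If $\xi_n$ are independent random $\Lambda$-Lipschitz functions on $[-R,R]^2$ that vanish at $(\bar f_n,\bar f_n)$, then

$$\mathbb E\sup_{a,a'\in\mathcal K}\Big|\sum_n(\xi_n-\mathbb E\xi_n)(f_n,f'_n)\Big|\lesssim\Lambda w.\tag{3}$$

This follows by Gaussian symmetrization and Sudakov–Fernique comparison with $\Lambda(\langle g,f\rangle+\langle g',f'\rangle)$ (Ledoux & Talagrand, 1991).

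### 3.3. Sensitivity of the Solution

To differentiate solutions, we replace $F_S$ by $F^\eta(p)=\mathbb EF_S(p+\eta g')$, where $g'$ is standard Gaussian. This function is smooth and convex, with

$$F_S\le F^\eta\le F_S+\eta w,\qquad\|\nabla^2F^\eta\|\le R\sqrt N/\eta.$$

Let the $l_n$ be $C^2$ with $l_n''>0$. The *regularized solution* $\hat f$ is the unique minimizer of $(F^\eta)^*(f)+\sum_nl_n(y_n-f_n)$. This minimum is at least $V_S(l)-\eta w$. The ensemble $\hat a=(\hat f,F_S^*(\hat f))$ lies in $\operatorname{conv}S$ and satisfies $O_l(\hat a)\le V_S(l)+\eta w$. With $z=y-\hat f$, the solution is characterized by

$$\hat f=\nabla F^\eta(l'(z)).\tag{4}$$

Put $H=\nabla^2F^\eta(l'(z))$, $W=\operatorname{diag}(l_n''(z_n))$, $M=(I+HW)^{-1}H$ and $J_n=M_{nn}l_n''(z_n)$.

**Lemma 1 (Degrees of freedom).** *We have $\partial\hat f_n/\partial y_n=J_n\in[0,1]$. If $l'_n$ alone depends, in a $C^1$ manner, on a parameter $u$, then $\partial z_n/\partial u=-M_{nn}\partial_ul_n'$. If $S$ and $l$ do not depend on $y$, then $\mathbb E\sum_nJ_n\le w$.*

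*Proof.* Implicit differentiation of (4) gives both derivatives. We have $0\preceq M\preceq W^{-1}$, so $J_n\in[0,1]$. Gaussian integration by parts gives $\mathbb E\sum_nJ_n=\mathbb E\langle g,\hat f\rangle\le w$. ∎

When comparing optimal values for $S=\mathcal A$, we argue with regularized solutions and let $\eta\to0$ without further comment.

For a function $d$ on $\mathbb R$, define

$$[d]=\sup_{z,z'}\frac{|d(z)-d(z')|}{1+|z-z'|}.$$

The first two derivatives of $d*\varphi$ are $\lesssim[d]$ in absolute value. We call a family $l$ *$D$-centered* if, for every $n$:

- $l_n$ is 4-Lipschitz and $[l_n-\ell]\le D$;
- the function $m_n(t)=\mathbb E(l_n-\ell)(y_n-t)$ satisfies $m_n(\bar f_n)=m_n'(\bar f_n)=0$.

In that case $|m_n(t)|\lesssim D(t-\bar f_n)^2$. In the next two lemmas, $D$ is at most a sufficiently small constant depending on $R$.

**Lemma 2 (Localization).** *Let $l$ be $D$-centered. More generally, let the $l_n$ be independent random 4-Lipschitz functions, independent of $y$, whose means form a $D$-centered family. There is a random variable $Y\ge0$ with $\mathbb EY\lesssim k$ such that*

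$$\tfrac12\mathcal R(a)-Y\le O_l(a)-O_l(\bar a)\le\tfrac32\mathcal R(a)+Y\qquad\text{for all }a\in\mathcal K.$$

*Proof.* The mean of the middle term is $\mathcal R(a)+\sum_nm_n(f_n)$. By (2), the sum is at most $\mathcal R(a)/2$ in absolute value. The deviation from the mean is bounded by (3). ∎

The trivial bound in the next lemma would be of order $DN$.

**Lemma 3 (Stability).** *Let $l^1,l^2$ be deterministic $D$-centered families of $C^2$ functions with positive second derivatives. Then $|\mathbb EV(l^1)-\mathbb EV(l^2)|\lesssim Dk$.*

*Proof.* Let $\hat f$ be the solution for $l^2$, so that $V(l^1)-V(l^2)\le\sum_n(l^1_n-l^2_n)(z_n)$. Fix $n$, and put $d=l_n^1-l_n^2$ and $m(t)=\mathbb Ed(y_n-t)$. Following Stein's method (see Chen et al., 2011), let

$$\psi(t,x)=\frac1{\varphi(x)}\int_{-\infty}^x\big(d(\mu_n+u-t)-m(t)\big)\varphi(u)\,du .$$

Then $\partial_x\psi-x\psi=d(\mu_n+x-t)-m(t)$, and

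$$\partial_t\psi=\frac1{\varphi(x)}\int_{-\infty}^x\Big(\big(d(\mu_n+u-t)-d(\mu_n+x-t)\big)\varphi'(u)-m'(t)\varphi(u)\Big)du .$$

Both integrands have integral zero over $\mathbb R$. For $x>0$ we may therefore integrate over $(x,\infty)$ instead, with a change of sign. Both are $\lesssim D(1+|u|+|u||u-x|)\varphi(u)$ in absolute value, and the tail integral of this bound is $\lesssim D\varphi(x)$. Thus $|\psi|,|\partial_t\psi|\lesssim D$.

Gaussian integration by parts of $g_n\mapsto\psi(\hat f_n,g_n)$ now gives

$$\mathbb Ed(z_n)=\mathbb Em(\hat f_n)-\mathbb E[\partial_t\psi(\hat f_n,g_n)J_n]\lesssim D\,\mathbb E(\hat f_n-\bar f_n)^2+D\,\mathbb EJ_n .$$

Sum over $n$. By (2) and Lemma 2, $\mathbb E\|\hat f-\bar f\|^2\lesssim k$, and Lemma 1 bounds the other sum. Exchanging $l^1$ and $l^2$ completes the proof. ∎

## 4. A Centroid Barrier Algorithm

We need three facts about log-concave densities (Lovász & Vempala, 2007, Section 5):

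- Every halfspace containing the centroid has probability at least $1/e$.
- A density on $\mathbb R$ with standard deviation $s$ has supremum between $1/(\sqrt{12}\,s)$ and $1/s$.
- Under such a density, a deviation of more than $ts$ from the mean has probability at most $e^{1-t}$.

### 4.1. The Smoothed Loss

Let $\mathcal I\subseteq(-1,1)$ be the interior of the domain of the conjugate $\ell^*$. For $0<\tau\le1$ define

$$\ell_\tau(z)=\tau\log\int_{\mathcal I}e^{(zq-\ell^*(q))/\tau}dq,\qquad\pi_z(q)=e^{(zq-\ell^*(q)-\ell_\tau(z))/\tau}.$$

The log-concave density $\pi_z$ has mean $\ell_\tau'(z)$. Let $s(z)\le1$ be its standard deviation and $Q(z,u)$ its $u$-quantile. Put

$$\kappa(z,u)=\int_u^1\big(Q(z,v)-\ell_\tau'(z)\big)dv,\qquad\operatorname{ent}(u)=-u\log u-(1-u)\log(1-u).$$

**Lemma 4 (Properties of the smoothing).**

(i) *$\ell_\tau''=s^2/\tau$, $\ |s'|\lesssim s^2/\tau$, and $\ell''_{\tau/2}\le24\,\ell_\tau''$.*

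(ii) *$[\ell_\tau-\ell]\lesssim\tau\log(e/\tau)$.*

(iii) *$Q$ is $C^1$, and*

$$\tau\,\partial_zQ=\kappa\,\partial_uQ,\qquad\kappa\le4s\operatorname{ent}(u),\qquad\tfrac12u(1-u)s^2\le\tau\,\partial_zQ\le4.$$

*Proof.* (i) Differentiation shows that $\tau\ell_\tau''$ is the variance and $\tau(s^2)'$ the third central moment. The latter is $\lesssim s^3$ in absolute value. Halving $\tau$ replaces $\pi_z$ by its normalized square. This does not decrease the supremum, so the variance grows by a factor of at most 12.

(ii) We have $\ell_\tau(z)-\ell(z)=-\tau\log\sup\pi_z=\tau\log s(z)+O(\tau)$. Since $|(1/s)'|\lesssim1/\tau$ and $s\le1$, we also have $s(z)/s(z')\lesssim1+|z-z'|/\tau$. Taking logarithms gives the claim.

(iii) At $q=Q(z,u)$, the distribution function of $\pi_z$ has the continuous partial derivatives $\pi_z(q)>0$ in $q$ and $-\kappa/\tau$ in $z$. This gives the regularity, the identity, and $\partial_uQ=1/\pi_z(Q)\ge s$.

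Let $u_0=\min(u,1-u)$. The tail bound yields

$$\kappa\le s\int_0^\infty\min(u_0,e^{1-t})\,dt=su_0\big(2+\log(1/u_0)\big)\le4s\operatorname{ent}(u).$$

Next, $\kappa$ equals $u(1-u)$ times the difference of the conditional means above and below $Q$. As $\pi_z\le1/s$, this difference is at least $s/2$, which proves the lower bound. Finally $\kappa\le2u_0$, and $\pi_z(Q)\ge u_0/2$ by unimodality. This proves the upper bound. ∎

### 4.2. The Algorithm

Let $\delta\in(0,1]$ be the desired accuracy. Set

$$L=L_0+\log(N/\delta),\qquad r=2\lceil L^5\rceil,$$

where $L_0$ is a sufficiently large constant depending on $R$. No implicit constant below depends on $L_0$.

Smoothing biases the loss. We estimate this bias with a flat-top kernel (cf. Politis & Romano, 1999). Fix an even Schwartz function $\chi_1$ whose Fourier transform equals 1 on $[-1,1]$, and let $\chi(t)=2\sqrt L\,\chi_1(2\sqrt L\,t)$. Then

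$$\|(d*\chi)'\|_\infty+\|(d*\chi)''\|_\infty\lesssim L[d],\qquad\|(d*\chi*\varphi-d*\varphi)'\|_\infty\lesssim[d]/N.\tag{5}$$

Both bounds use $\|d*h\|_\infty\le[d]\int(1+|t|)|h(t)|\,dt$, valid when $\int h=0$. For the second take $h=(\chi*\varphi-\varphi)'$. Its Fourier transform vanishes on $[-2\sqrt L,2\sqrt L]$ and has a Gaussian factor. By Cauchy–Schwarz and Plancherel, $\int(1+|t|)|h|\lesssim\|(1+t^2)h\|_2\lesssim e^{-L}$.

Each pattern receives $r$ copies $q_{n1},\dots,q_{nr}\in\mathcal I$ of its dual variable. Given $\tau$ and a correction $\hat\theta\in\mathbb R^N$, put $\beta=\tau/r$ and

$$p_n(q)=\frac1r\sum_iq_{ni}-\hat\theta_n,\qquad\hat l_n(z)=\ell_\tau(z)-\hat\theta_nz.$$

Let $\nu_S$ be the log-concave measure on pairs $(q,v)\in\mathcal I^{Nr}\times\mathbb R$ with density

$$\frac1\beta\exp\Big(\frac1\beta\Big(\langle y,p(q)\rangle-\frac1r\sum_{n,i}\ell^*(q_{ni})-v\Big)\Big)\tag{6}$$

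on the set $\{v\ge F_S(p(q))\}$. Its total mass is the partition function $Z_S$.

**Algorithm 1** The Centroid-Barrier algorithm

```
argument: Targets y, accuracy δ
returns:  An ensemble in conv(A)
function CentroidBar(y, δ)
  a = (f,c) := call at 0;   S := {a}
  for j = 0, ..., ⌈√N⌉ − 1                            (pilot)
    a' := call at (ℓ*χ)'(y − f);   add a' to S
    a := a + 2(a' − a)/(j + 2)
  endfor
  (f⁰,c⁰) := a
  for j = 0, ..., ⌈log₂(N/δ)⌉                         (stages)
    τ := 2^(−j) L^(−3);   θ̂ := ((ℓ_τ − ℓ)*χ)'(y − f⁰)
    repeat
      (q,v) := centroid of ν_S
      (f,c) := call at p(q)
      if ⟨f,p(q)⟩ − c > v, add (f,c) to S
    until no column was added
  endfor
  return a minimizer of O_ℓ over conv(S)
end
```

**Lemma 5 (Progress of the cuts).** *We always have $\beta\log Z_S\le V_S(\hat l)$. Within a stage, each added column multiplies $Z_S$ by at most $1-1/e$. Every stage ends, and at its end $\beta\log Z_S\le V(\hat l)+\beta$.*

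*Proof.* For $a=(f,c)$, the integral of (6) over the halfspace $\{v\ge\langle f,p(q)\rangle-c\}$ is $\exp(O_{\hat l}(a)/\beta)$. If $a\in\operatorname{conv}S$, this halfspace contains the support of $\nu_S$, which proves the first claim.

The halfspace of an added column does not contain the centroid, which proves the second. Since $Z_S\ge Z_{\mathcal A}>0$, the stage ends.

At that moment the halfspace of every $a\in\mathcal K$ contains the centroid. Hence $Z_S/e\le\exp(O_{\hat l}(a)/\beta)$ for all $a\in\mathcal K$. ∎

## 5. The Number of Calls

Throughout, $\tau$ is the parameter of some stage, so $\tau\le L^{-3}$ and $\log(1/\beta)\lesssim L$. The letter $\Delta$ denotes a nonnegative random variable that depends on $y$ but not on $a$ or $S$, and satisfies

$$\mathbb E\Delta\lesssim\tau L^3k .$$

It may change from line to line.

### 5.1. Changing the Barrier Parameter

Let $d=\ell_\tau-\ell$ and $\theta_n=(d*\varphi)'(\mu_n-\bar f_n)$. Define

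$$l^\circ_n(z)=\ell_\tau(z)-\theta_nz-\text{const}_n .$$

By Lemma 4(ii), suitable constants make $l^\circ$ a $D$-centered family with $D\lesssim\tau L$. Its members are 2-Lipschitz. This family is unknown to the algorithm, but it does not depend on $y$. Up to a term independent of $a$,

$$O_{\hat l}(a)=O_{l^\circ}(a)+E(a),\qquad E(a)=\langle\hat\theta-\theta,f-\bar f\rangle.$$

**Lemma 6 (The pilot removes the drift).** *The pilot $a^0=(f^0,c^0)$ satisfies $\mathbb E\mathcal R(a^0)\lesssim Lk$. For all $a\in\mathcal K$,*

$$|E(a)|\lesssim\tau L^2\mathcal R(a)+\Delta,\tag{7}$$

$$|E(a)|\le\tfrac12\mathcal E_{l^\circ}(a)+\Delta,\qquad\tfrac12\mathcal E_{l^\circ}(a)-\Delta\le\mathcal E_{\hat l}(a)\le\tfrac32\mathcal E_{l^\circ}(a)+\Delta.\tag{8}$$

*Proof.* Let

$$Y_0=\sup_{a,a'\in\mathcal K}\big|\langle(\ell*\chi)'(y-f)-(\ell*\varphi)'(\mu-f),\,f'-\bar f\rangle\big|.$$

By (3) and (5), $\mathbb EY_0\lesssim Lk$. At a pilot iterate $a_j$, the linearization of $\mathcal R$ is at most $Y_0$ larger at the returned column than at $\bar a$. With $\gamma_j=2/(j+2)$, convexity and smoothness give

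$$\mathcal R(a_{j+1})\le(1-\gamma_j)\mathcal R(a_j)+\gamma_jY_0+2\gamma_j^2R^2N.$$

By induction, $\mathcal R(a_j)\le Y_0+8R^2N/(j+2)$ for $j\ge1$. This proves the first claim.

Write $\omega=(d*\chi)'$ and split $\hat\theta-\theta$ as

$$\big(\omega(y-f^0)-\omega(y-\bar f)\big)+\big(\omega(y-\bar f)-\mathbb E\omega(y-\bar f)\big)+\big(\mathbb E\omega(y-\bar f)-\theta\big).$$

By (5) and (2), the first part contributes

$$\lesssim\tau L^2\|f^0-\bar f\|\,\|f-\bar f\|\lesssim\tau L^2\big(\mathcal R(a^0)+\mathcal R(a)\big)$$

to $|E(a)|$. By (3), the largest contribution of the second part has mean $\lesssim\tau L^2w$. By (5), the third contributes $\lesssim\tau L$. This proves (7).

Lemma 2 gives $\mathcal R(a)\le2\mathcal E_{l^\circ}(a)+2Y$. Since $\tau L^2\le1/L$ is small, the first part of (8) follows, and it implies the second. ∎

**Proposition 7 (Halving $\tau$).** *If $\hat l_+$ is the family of the next stage, then $\mathcal E_{\hat l_+}(a)\lesssim\mathcal E_{\hat l}(a)+\Delta$ for all $a\in\mathcal K$.*

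*Proof.* Let $l^\circ_+$ be the centered family for $\tau/2$, and put $l^\flat=(25\,l^\circ-l_+^\circ)/24$. This family is $O(\tau L)$-centered, and its second derivatives are positive by Lemma 4(i). From $O_{l^\flat}\ge V(l^\flat)$ we get

$$\mathcal E_{l_+^\circ}(a)\le25\,\mathcal E_{l^\circ}(a)+\big(25V(l^\circ)-24V(l^\flat)-V(l_+^\circ)\big).$$

The bracket is nonnegative by concavity, and its mean is $\lesssim\tau Lk$ by Lemma 3. Now apply (8) at both stages. ∎

### 5.2. A Lower Bound on the Partition Function

Lemma 5 bounds $Z_S$ at the end of a stage. We must deduce that $S$ supports a good ensemble. To do so we express $Z_S$ through randomly perturbed regression problems, a device related to randomize-then-optimize sampling (Bardsley et al., 2014).

Let $U_{ni}$ be independent and uniform on $(0,1)$, and independent of $y$. For $l=\hat l$ or $l=l^\circ$, define

$$l^U_n(z)=l_n(z)+\frac1r\sum_ie(z,U_{ni}),\qquad e(z,u)=\int_0^z\big(Q(t,u)-\ell_\tau'(t)\big)dt .$$

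Then $\mathbb E_Ul^U=l$ and $(l_n^U)''=\frac1r\sum_i\partial_zQ(z,U_{ni})>0$. We also put

$$\Psi(z)=\int_0^zs(t)\,dt,\qquad\zeta_n=\sum_i\operatorname{ent}'(U_{ni}).$$

The terms of $\zeta_n$ are independent standard logistic variables.

**Lemma 8 (Change of variables).** *Fix $y$ and $S$. Let $\hat a,z,J_n$ belong to the regularized solution for $\hat l^U$ and $S$, with $\eta=\beta/k$. For a constant $C_1\lesssim1$,*

$$\beta\log Z_S\ge V_S(\hat l)-\beta-C_1L\beta\,\mathbb E_U\sum_nJ_n,\tag{9}$$

$$\beta\,\mathbb E_U\sum_nJ_n\le\frac4r\,\mathbb E_U\sum_n\zeta_n\Psi(z_n).\tag{10}$$

*Proof.* Integrate out $v$ and replace $F_S$ by $F^\eta$. This can only decrease $Z_S$. For given $q$ put $f=\nabla F^\eta(p(q))$ and $z=y-f$. Since $F^\eta(p)=\langle f,p\rangle-(F^\eta)^*(f)$, the integrand equals

$$\exp\Big(\frac1\beta\Big((F^\eta)^*(f)+\sum_n\hat l_n(z_n)\Big)\Big)\prod_{n,i}\pi_{z_n}(q_{ni}).$$

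The first factor is at least $\exp(V_S(\hat l)/\beta-1)$.

Define $U$ as a function of $q$ by $q_{ni}=Q(z_n,U_{ni})$. Then $p(q)=(\hat l^U)'(z)$, so by (4), $f$ is the regularized solution for $\hat l^U$. That solution exists and is unique for every $U$. Hence $q\mapsto U$ is a $C^1$ bijection onto $(0,1)^{Nr}$. Its derivative is

$$\frac{\partial U_{ni}}{\partial q_{mj}}=\pi_{z_n}(q_{ni})\Big(\mathbf 1_{(n,i)=(m,j)}+\frac1r\,\partial_zQ(z_n,U_{ni})H_{nm}\Big).$$

By Sylvester's identity, the determinant is $\det(I+HW)\prod_{n,i}\pi_{z_n}(q_{ni})$. Changing variables and applying Jensen's inequality, we obtain

$$\log Z_S\ge V_S(\hat l)/\beta-1-\mathbb E_U\log\det(I+HW).$$

The eigenvalues $x$ of $HW$ lie in $[0,4R\sqrt N/(\eta\tau)]$, and $\sum_nJ_n$ is the sum of the numbers $x/(1+x)$. Now (9) follows from

$$\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}\le C_1L\frac x{1+x}.$$

For (10), observe that $\operatorname{ent}(U_{ni})\Psi(z_n)$ vanishes as $U_{ni}$ tends to 0 or 1. Integrate its derivative in $U_{ni}$. Lemmas 1 and 4(iii) give

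$$\mathbb E_U\big[\operatorname{ent}'(U_{ni})\Psi(z_n)\big]=\frac1r\mathbb E_U\big[\operatorname{ent}(U_{ni})\,s(z_n)M_{nn}\partial_uQ\big]\ge\frac\tau{4r}\mathbb E_U\big[M_{nn}\partial_zQ\big].$$

Summed over $i$, the right side is $\frac\tau4\mathbb E_UJ_n$. ∎

The last part of Lemma 1 cannot be used in (9), because $S$ depends on $y$. Inequality (10) lets us pass to the full hypothesis space instead. The price is that the perturbation must be amplified by a factor of order $L$. The $r$ copies keep the amplified problem convex.

**Lemma 9 (Amplified perturbation).** *The quantity*

$$\Gamma=V(l^\circ)+\mathbb E_U\max_{a\in\mathcal K}\Big(\frac{16C_1L}r\sum_n\zeta_n\Psi(y_n-f_n)-O_{l^{\circ U}}(a)\Big)$$

*is nonnegative, and $\mathbb E\Gamma\lesssim L^4\beta k$.*

*Proof.* Inserting a minimizer of $O_{l^\circ}$ shows that $\Gamma\ge0$.

Split the copies into two halves $U'$ and $U''$. Let $\zeta'_n$ be the part of $\zeta_n$ coming from $U'$. Let $\tilde l$ be defined like $l^{\circ U}$, but with the average over $U''$ only. The expression being maximized is the mean of two identically distributed expressions, each pairing the logistic sum of one half with the losses of the other. Therefore

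$$\Gamma\le V(l^\circ)-\mathbb E_UV\Big(\tilde l-\frac{32C_1L}r\zeta'\Psi\Big),$$

where $\zeta'$ and $\tilde l$ are independent. We bound the right side in three steps.

*Step 1: from $l^\circ$ to $\tilde l$.* Let $z$ be the residual for $\tilde l$ and $S=\mathcal A$. Then

$$V(l^\circ)-V(\tilde l)\le-\frac2r\sum_{n,i}e(z_n,U''_{ni}).$$

The function $\int_0^ue(z,v)\,dv$ vanishes at $u=0$ and $u=1$, and its $z$-derivative is $-\kappa$. Evaluate it at $(z_n,U''_{ni})$ and integrate its total derivative in $U''_{ni}$. This gives

$$-\mathbb E_Ue(z_n,U''_{ni})=\frac2r\mathbb E_U[\kappa M_{nn}\partial_uQ]=\frac{2\tau}r\mathbb E_U[M_{nn}\partial_zQ].$$

The sum over $i$ is $\tau\mathbb E_UJ_n$. By Lemma 1, $\mathbb EV(l^\circ)-\mathbb EV(\tilde l)\le2\beta w$.

*Step 2: exceptional patterns.* Call $n$ *good* if $|\zeta_n'|\le L\sqrt r$ and the average of $U''_{ni}(1-U''_{ni})$ is at least $1/12$. By the inequalities of Bernstein and Hoeffding, this fails with probability $\lesssim e^{-cL^2}$, for an absolute $c>0$.

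The signs of the $\zeta'_n$ are independent and uniform given $|\zeta'|$ and $U''$. Also $|\Psi(y_n-f_n)-\Psi(y_n)|\le R$. Deleting the $\Psi$-terms of the patterns that are not good therefore changes the expected optimal value by $\lesssim Ne^{-cL^2/2}\lesssim\beta$.

*Step 3: good patterns.* Condition on $|\zeta'|$ and $U''$. Put $\rho_n=32C_1L|\zeta_n'|/r$ for good $n$, and $\rho_n=0$ otherwise. Then $\rho_n^2\lesssim L^4/r\le1/L$. By concavity of $V$, the expected optimal value does not increase when the signs are replaced by independent variables $t_n$ uniform on $[-2,2]$.

For good $n$, Lemma 4 gives $\tilde l_n''\ge s^2/(24\tau)$ and $|\Psi''|\lesssim s^2/\tau$. As $L_0$ is large,

$$(\tilde l_n+t_n\rho_n\Psi)''\ge s^2/(48\tau).$$

So Lemma 1 applies to $\tilde l+t\rho\Psi$. If $z$ is its residual, then $V(\tilde l)-V(\tilde l+t\rho\Psi)\le-\sum_nt_n\rho_n\Psi(z_n)$. Integration by parts in $t_n$ gives

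$$-\mathbb E\big[t_n\rho_n\Psi(z_n)\big]=\mathbb E\Big[\frac{4-t_n^2}2\,\rho_n^2s(z_n)^2M_{nn}\Big]\le96\,\tau\rho_n^2\,\mathbb EJ_n .$$

By Lemma 1, the sum over $n$ is $\lesssim\tau L^4w/r=L^4\beta w$. ∎

Write $G_S=V_S(\hat l)-V(\hat l)$ for the gap of the restricted master problem.

**Proposition 10 (The partition function controls the gap).** *Simultaneously for all nonempty finite $S\subseteq\mathcal A$,*

$$\beta\log Z_S\ge V(\hat l)+\tfrac12G_S-\Delta .$$

*Proof.* Take $\hat a$ from Lemma 8 and let $T=\mathbb E_UO_{l^{\circ U}}(\hat a)-V(l^\circ)$. By concavity, $\mathbb E_UO_{\hat l^U}(\hat a)\le V_S(\hat l)+\beta$. By (8), $|E|\le\Delta$ at a minimizer of $O_{l^\circ}$. Hence

$$T\le G_S+\beta+\Delta+\mathbb E_U|E(\hat a)| .$$

Apply Lemma 2 to the random family $l^{\circ U}$. Since $\mathbb E_UO_{l^{\circ U}}(\bar a)\ge V(l^\circ)$, it gives $\mathbb E_U\mathcal R(\hat a)\le2T+2\mathbb E_UY$. Thus (7) yields $\mathbb E_U|E(\hat a)|\le\frac12\max(T,0)+\Delta$, and so $T\le2G_S+\Delta$.

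By (10) and Lemma 9,

$$C_1L\beta\,\mathbb E_U\sum_nJ_n\le\tfrac14(\Gamma+T)\le\tfrac12G_S+\Delta .$$

Insert this into (9). ∎

### 5.3. The Main Result

**Theorem 11 (Complexity of Algorithm 1).** *Assume (A1)–(A3) and let $0<\delta\le1$. For every $y$, Algorithm 1 returns an ensemble $a$ with $O_\ell(a)\le V(\ell)+\delta$. The expected number of calls is at most*

$$C(R)\,\big(w+\sqrt N\big)\log^9(2N/\delta).$$

*Proof.* Consider a stage with initial gap $G$ and final gap $G'$. By Lemma 5 and Proposition 10, it makes at most $1+3(G+\Delta)/\beta$ calls, and $G'\le2\beta+2\Delta$. The bound on $G'$ does not involve $G$, so errors do not accumulate.

By Proposition 7, every stage after the first has $\mathbb EG\lesssim\tau L^3k$. Its expected number of calls is therefore $\lesssim rL^3k\lesssim L^8k$. There are $\lesssim L$ stages.

In the first stage $a^0\in\operatorname{conv}S$. Lemma 2 gives $\mathcal E_{l^\circ}(a^0)\le\frac32\mathcal R(a^0)+2Y$, so $\mathbb EG\lesssim Lk$ by Lemma 6. Here $1/\beta\lesssim L^8$, and the stage costs $\lesssim L^9k$. The pilot makes $\lceil\sqrt N\rceil+1$ calls. The total is $\lesssim L^9k$.

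It remains to check the accuracy. At the end of the last stage, Lemma 5, (9) and $J_n\le1$ give $G_S\lesssim\beta LN$ for every $y$. By Lemma 4(ii) and (5), the oscillation of $O_{\hat l}-O_\ell$ on $\mathcal K$ is $\lesssim N\tau L^2$. Since $\tau\le\delta/(NL^3)$, we get $V_S(\ell)-V(\ell)\lesssim\delta/L$. This is at most $\delta$ when $L_0$ is large. ∎

Exact centroids are not needed. The proof uses only that every halfspace containing the query point has a fixed positive share of the mass. Such points can be found by random sampling (Bertsimas & Vempala, 2004; Lovász & Vempala, 2007).

## 6. Hypothesis Spaces and Lower Bounds

### 6.1. Finite and Infinite Hypothesis Spaces

For problem (1) we have $w\le B(w(\mathcal H)+2\sqrt N)$. The following width bounds are standard.

- For $J$ hypotheses, $w(\mathcal H)\le\sqrt{2N\log J}$.
- For classification functions of VC dimension $v\ge1$, such as halfspaces or trees of bounded size, $w(\mathcal H)=O(\sqrt{vN})$.
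- Gaussian kernels of unit height and fixed width, with free centers and signs, lie in the unit ball of a reproducing kernel Hilbert space. Hence $w(\mathcal H)\le\sqrt N$ in every input dimension.

**Corollary 12.** *Fix the noise level, $B$, $\varepsilon$ and a bound on the regression function. In each of these cases, with $J$ polynomial in $N$ or $v$ fixed, the $\varepsilon$-insensitive LP (1) is solved to accuracy $\delta$ with $\sqrt N\operatorname{polylog}(N/\delta)$ expected calls, uniformly in $\lambda\ge0$.*

### 6.2. Lower Bounds

An algorithm that combines hypotheses returned by the base learner needs one call for each hypothesis in its output. Let $N$ be a power of 2, and let $h_1,\dots,h_N\in\{\pm1\}^N$ be orthogonal. Take $\mathcal A=\{(\pm h_j,0)\}$ and $\ell(z)=|z|$. Part (i) below is the usual sparseness argument (Jaggi, 2013; Lan, 2013).

**Proposition 13 (Noise is necessary, and the exponent is optimal).**

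(i) *For $y=\frac1N\sum_jh_j$, every ensemble within $1/2$ of the optimum has more than $N/2$ hypotheses.*

(ii) *For $y=g$ and large $N$, every rule that returns an ensemble within 1 of the optimum uses $\Omega(\sqrt N/\log N)$ hypotheses in expectation.*

*Proof.* (i) The optimum is 0. With at most $N/2$ hypotheses, orthogonality gives $\|y-f\|_1\ge\|y-f\|_2\ge1/\sqrt2$.

(ii) Let $\Phi(f)=\|y\|_1-\|y-f\|_1$. The convex hull of the $\pm h_j$ contains the Euclidean unit ball. The choice $f=\operatorname{sign}(y)/\sqrt N$ shows that $\mathbb E\max\Phi\ge\sqrt N-2$.

For fixed $f\in[-1,1]^N$, the $n$-th term of $\Phi(f)$ lies in $[-|f_n|,|f_n|]$ and has mean at most $-\varphi(1)f_n^2$. Hoeffding's lemma gives $\mathbb Ee^{c\Phi(f)}\le1$ for $c=2\varphi(1)$.

Round the coefficients of the output toward zero to multiples of $N^{-2}$. This changes $\Phi$ by at most 1. There are at most $(3N^3)^m$ rounded ensembles with $m$ hypotheses. Summing over all of them,

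$$\mathbb E\max_f\exp\big(c\Phi(f)-m(f)\log(6N^3)\big)\le\sum_{m\ge0}2^{-m}=2 .$$

By Jensen's inequality, the output has $\mathbb Em\ge\big(c(\sqrt N-4)-\log2\big)/\log(6N^3)$. ∎

## 7. Conclusion

For polynomially large hypothesis spaces, the regression LP needs about $N$ calls to the base learner in the worst case, and about $\sqrt N$ calls when the targets are noisy. Both orders are tight up to logarithmic factors. The upper bound carries over to infinite hypothesis spaces, where only the Gaussian width matters, and to general convex Lipschitz losses.

The result concerns the number of calls, and we do not claim that Algorithm 1 is practical as it stands. The power of the logarithm has not been optimized. Through (2), our constant $C(R)$ grows exponentially in $R^2$. It remains open whether this dependence can be made polynomial. We have also kept the tube size fixed, and the $\nu$-formulation, in which it is a variable, is not covered.
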